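\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\eqtri}{\triangleq}
\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Memory Needed for Asynchronous Guessing\\ Subject to Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous guessing of a memoryless source subject to distortion is studied when each query is generated by a probabilistic machine with $S$ states.
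The alphabets are finite, and every source letter has a reproduction of zero distortion.
One state is optimal in lossless guessing.
It is shown that, with distortion, every finite-state machine can miss the optimal guessing exponent.
Under nondegeneracy conditions, the sign of a single-letter difference of variances separates two cases.
If it is negative, a finite mixture of i.i.d.\ strategies attains the exponent.
If it is positive, the best $S$-state machine loses $\rme^{-\Theta(S)}$ in the exponent, and $\Theta(\log n)$ states are necessary and sufficient to come within a polynomial factor of the optimal moment at block size $n$.
The second case occurs for every moment order $\rho>0$, and for some biased coins under Hamming distortion whenever $\rho>2$.
Further, for large $m$, the largest loss over alphabets of size $m$ is shown to be $\rho\log((\log m)/S)+O(1)$ for $S\le\log m$, and $\Theta((\log m)^2/S^2)$ for $\log m\le S\le m^{1/4}$.
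\end{abstract}

\section{Introduction}
Suppose that a guesser submits queries until one of them lies within distortion $\Delta$ of a random sequence $X^n$.
Following the lossless studies of Massey \cite{Massey94} and Arikan \cite{Arikan96}, Arikan and Merhav \cite{ArikanMerhav98} found the smallest exponential growth rate $E_\rho$ of the $\rho$-th moment of the number of queries for a memoryless source.

An \emph{asynchronous} guesser keeps no record of its queries and draws each one afresh from a fixed distribution \cite{Salamatian19}.
In the lossless case it needs no memory inside a query either, since independent and identically distributed (i.i.d.) letters from a tilted distribution attain the optimal exponent.
Kuzuoka \cite{Kuzuoka20} showed that asynchronous guessing attains $E_\rho$ in the lossy case too, but his optimal strategy requires an optimal quantizer of the whole block.
As a feasible substitute he proposed queries with i.i.d.\ letters, and he expressed their penalty as the gap between a min-max and a max-min.

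This leaves two questions: how large can the penalty be, and how much memory removes it?
We study both for queries generated by finite-state machines, a class which contains i.i.d.\ strategies, their finite mixtures, Markov strategies of any order, and strategies built from independent blocks of fixed length.

\subsection{Contributions}
We work with finite alphabets and assume that each source letter has a reproduction of zero distortion.

Our first result is a dichotomy for a fixed source which satisfies the nondegeneracy conditions of Definition \ref{def:regular} (Theorem \ref{thm:main}).
It is governed by
$\sigma=(1+\rho)\Var(\Ex[d(X,Y)|X])-\Var(d(X,Y))$,
evaluated under the dominant source type and its optimal test channel.
If $\sigma<0$, finitely many states attain $E_\rho$.
If $\sigma>0$, no finite-state machine does, although the source is memoryless, and the penalty of $S$ states is $\rme^{-\Theta(S)}$.
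The second case occurs for every $\rho>0$ (Proposition \ref{prop:example}).
For a biased coin with Hamming distortion and $E_\rho>0$, finite memory always suffices for the first and second moments, but it can fail for every $\rho>2$ (Corollary \ref{cor:coin}).

Our second result determines the worst-case penalty over large alphabets of size $m$ for all $S\le m^{1/4}$ (Theorem \ref{thm:worst}).
In particular, the gap found in \cite{Kuzuoka20} is $\rho\log\log m+O(1)$ in the worst case.

\subsection{Related Work}
Merhav and Cohen \cite{MerhavCohen20} gave universal asynchronous strategies for lossless guessing, and Cohen and Merhav \cite{CohenMerhav22} gave such strategies for lossy guessing.
These attain the optimal exponent with a memory that grows with $n$.
Finite-state generators of queries were introduced for individual sequences by Merhav \cite{Merhav20}, and they serve there and in \cite{CohenMerhav22} as a benchmark for strategies based on the Lempel--Ziv algorithm.
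Those results compare a growing memory favorably with a fixed one.
To our knowledge, they do not decide whether growth is necessary for a known memoryless source, or at what rate.

Behind the penalty is the failure of the rate-distortion function to be concave in the source distribution, which Ahlswede \cite{Ahlswede90} studied in connection with Marton's exponent.
Jitsumatsu \cite{Jitsumatsu23} computed that exponent from a slope parametrization of the kind used below.
Several of our tools also have precedents.
Mixing over a one-parameter family of optimal output distributions resembles Augustin's method in channel coding \cite{Nakiboglu19}.
Bounding a number of hidden states by a matrix rank goes back to Gilbert \cite{Gilbert59}; our converse obtains such a matrix from near-optimality at many time scales.
The converse of Theorem \ref{thm:worst} uses the block argument of Ziv and Lempel \cite{LZ78} and the mutual-information bound on redundancy \cite{Davisson73}.

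\subsection{Organization}
Section \ref{sec:pre} defines the model and its dual description.
Section \ref{sec:results} states the results, first for a fixed source and then for the worst case.
The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conclude} lists what remains open.
The appendices contain a restart argument and the examples.

\section{Preliminary}\label{sec:pre}
Fix $\rho>0$.
An \emph{instance} consists of finite alphabets $\cX$ and $\cY$, a distribution $P$ with full support on $\cX$, a level $\Delta>0$, and a distortion measure $d\colon\cX\times\cY\to[0,\infty)$ with $\min_yd(x,y)=0$ for every $x$.
Let $L>0$ be an upper bound on $d$.
For sequences, write $d(\bx,\by)=\sum_td(x_t,y_t)$ and $\cA_\Delta(\bx)\eqtri\{\by\in\cY^n:d(\bx,\by)\le n\Delta\}$.
Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm.

An asynchronous strategy draws its queries independently from a distribution $W$ on $\cY^n$.
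For $X^n\sim P^n$, the $\rho$-th moment of the number of queries equals
\[
V_n(W)\eqtri\Ex\left[W(\cA_\Delta(X^n))^{-\rho}\right]
\]
up to factors depending only on $\rho$.\footnote{A geometric variable $G$ with parameter $p$ satisfies $\Pr\{pG>1/2\}\ge1/2$ and $\Pr\{pG>1+t\}\le\rme^{-t}$. See also \cite[Theorem 2]{Kuzuoka20}.}
With or without synchronization, the optimal exponent is \cite{ArikanMerhav98,Kuzuoka20,CohenMerhav22}
\[
E_\rho=\max_Q\,[\rho R(Q|\Delta)-D(Q\Vert P)],
\]
where $R(Q|\Delta)$ is the rate-distortion function.

\medskip
\begin{definition}
An \emph{$S$-state machine} consists of an initial distribution $\pi_0$ on $\{1,\dots,S\}$ and a kernel $M(y,s'|s)$, the probability of emitting $y$ and moving to $s'$ from state $s$.
Let $W_\pi^n$ be the law of its first $n$ letters when it starts from $\pi$.
Its strategy is $W^n\eqtri W_{\pi_0}^n$, and its \emph{exponent} is $\limsup_n\frac1n\log V_n(W^n)$.
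The \emph{penalty} $\Gamma_S\ge0$ is the infimum of the exponents of all $S$-state machines, minus $E_\rho$.
\end{definition}

\medskip
Thus $\Gamma_1$ is the penalty of i.i.d.\ strategies.
As shown in Appendix \ref{app:restart}, tuning the machine to the block size does not reduce the penalty.

\medskip
\begin{proposition}\label{prop:restart}
For every $S$-state machine and every $n$,
\[
V_n(W^n)\ge(\rme n)^{-\rho}\exp\{n(E_\rho+\Gamma_S)\}.
\]
\end{proposition}

For a slope $\lambda\ge0$, put $Z_{\lambda,W}(\bx)\eqtri\sum_{\by}W(\by)\rme^{-\lambda d(\bx,\by)}$.
For a distribution $q$ on $\cY$, put $\ell_{\lambda,q}(x)\eqtri-\log Z_{\lambda,q}(x)$.
With primes denoting derivatives in $\lambda$, the quantities $\ell'_{\lambda,q}(x)$ and $-\ell''_{\lambda,q}(x)$ are the mean and variance of $d(x,Y)$ when $Y$ has law proportional to $q(y)\rme^{-\lambda d(x,y)}$.
So $\ell_{\lambda,q}$ is nondecreasing and concave in $\lambda$, and
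\begin{align}
0\le\lambda\ell'_{\lambda,q}(x)\le\ell_{\lambda,q}(x).\label{eq:concave}
\end{align}
Define
\begin{align*}
\Psi(\lambda,Q,q)&\eqtri\rho\Ex_Q[\ell_{\lambda,q}]-\rho\lambda\Delta-D(Q\Vert P),\\
\varphi(\lambda,q)&\eqtri\log\Ex_P[\rme^{\rho\ell_{\lambda,q}}]-\rho\lambda\Delta,
\qquad g(\lambda)\eqtri\min_q\varphi(\lambda,q).
\end{align*}
If $Q_{\lambda,q}$ denotes the distribution proportional to $P\rme^{\rho\ell_{\lambda,q}}$, then
\begin{align}
\Psi(\lambda,Q,q)=\varphi(\lambda,q)-D(Q\Vert Q_{\lambda,q}).\label{eq:gibbs}
\end{align}
We use the standard formulas (see, e.g., \cite{DemboKontoyiannis02})
\begin{align*}
R(Q,q|\Delta)&\eqtri\sup_{\lambda\ge0}\{\Ex_Q[\ell_{\lambda,q}]-\lambda\Delta\},\\
R(Q|\Delta)&=\min_qR(Q,q|\Delta)=\max_{\lambda\ge0}\min_q\{\Ex_Q[\ell_{\lambda,q}]-\lambda\Delta\}.
\end{align*}
As $\Psi$ is concave in $Q$ and convex in $q$, the minimax theorem gives
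\begin{align}
g(\lambda)=\max_Q\min_q\Psi(\lambda,Q,q),\qquad E_\rho=\max_{\lambda\ge0}g(\lambda)\ge g(0)=0.\label{eq:dual}
\end{align}
Finally, $W(\cA_\Delta(\bx))\le\rme^{n\lambda\Delta}Z_{\lambda,W}(\bx)$.
A change of measure and Jensen's inequality then give, for all $W$, $Q$ and $\lambda$,
\begin{align}
\log V_n(W)\ge\rho\Ex_{Q^n}[-\log Z_{\lambda,W}(X^n)]-n\rho\lambda\Delta-nD(Q\Vert P).\label{eq:converse}
\end{align}

\section{Main Results}\label{sec:results}
\subsection{A Dichotomy for a Fixed Source}
Let $\lambda^*$ maximize $g$, let $q^*$ minimize $\varphi(\lambda^*,\cdot)$, and let $\cY^*$ be the support of $q^*$.
Put $Q^*\eqtri Q_{\lambda^*,q^*}$.
The optimality conditions for $q^*$ read
\begin{align}
\sum_xQ^*(x)\frac{\rme^{-\lambda^*d(x,y)}}{Z_{\lambda^*,q^*}(x)}\le1\quad\text{for all }y\in\cY,\label{eq:kkt}
\end{align}
with equality on $\cY^*$.

\medskip
\begin{definition}\label{def:regular}
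An instance is \emph{regular} if
\begin{itemize}
\item[(R1)] the maximizer $\lambda^*$ is unique and positive, and $g(\lambda)\le E_\rho-c(\lambda-\lambda^*)^2$ near $\lambda^*$ for some $c>0$;
\item[(R2)] the inequality \eqref{eq:kkt} is strict outside $\cY^*$, and the vectors $(\rme^{-\lambda^*d(x,y)})_{x\in\cX}$, $y\in\cY^*$, are linearly independent.
\end{itemize}
For a regular instance, let $(X,Y)$ have the law $Q^*(x)q^*(y)\rme^{-\lambda^*d(x,y)}/Z_{\lambda^*,q^*}(x)$, and put
\[
\sigma\eqtri(1+\rho)\Var\bigl(\Ex[d(X,Y)|X]\bigr)-\Var\bigl(d(X,Y)\bigr).
\]
\end{definition}

The following theorem, proved in Sections \ref{sec:direct} and \ref{sec:conv}, is our main result.

\medskip
\begin{theorem}\label{thm:main}
Consider a regular instance.
\begin{itemize}
\item[(i)] If $\sigma<0$, a fixed finite mixture of i.i.d.\ strategies satisfies $V_n\le n^{O(1)}\rme^{nE_\rho}$. In particular, $\Gamma_S=0$ for all large $S$.
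\item[(ii)] If $\sigma>0$, there are $c,C>0$, depending on the instance and on $\rho$, such that
\[
c\,\rme^{-CS}\le\Gamma_S\le C\rme^{-cS}\quad\text{for all }S\ge1.
\]
In particular, no finite-state machine has exponent $E_\rho$.
If the machine may depend on $n$, then $\Theta(\log n)$ states are necessary and sufficient for $V_n\le n^{O(1)}\rme^{nE_\rho}$.
\end{itemize}
\end{theorem}

\smallskip
\begin{remark}
The i.i.d.\ strategy $q^*$ is matched to the dominant type $Q^*$.
A type at distance $\delta$ from $Q^*$ is less important by an exponent of order $\delta^2$, and the mismatch of $q^*$ costs an exponent of the same order.
If $\sigma>0$, the cost is the larger of the two in some direction.
The guesser must then improve on $q^*$ at every small scale $\delta$, and the proof shows that each scale in a geometric sequence requires one more state.
\end{remark}

\medskip
The criterion is explicit for coin flips.
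Let $H_{\rm b}$ be the binary entropy, let $H_\alpha(P)$ be the R\'enyi entropy of order $\alpha\eqtri1/(1+\rho)$, and put $s(t)\eqtri(1-2t)^2/(t(1-t))$.

\medskip
\begin{corollary}\label{cor:coin}
Let $P$ be Bernoulli$(p)$ with $0<p\le1/2$, and let $d$ be the Hamming distortion.
Assume that $E_\rho>0$, that is, $\Delta<1/2$ and $H_{\rm b}(\Delta)<H_\alpha(P)$.
Then the instance is regular, and $\sigma$ has the sign of
\[
(1+\rho)s(t)-s(\Delta),\qquad t\eqtri\frac{p^\alpha}{p^\alpha+(1-p)^\alpha}.
\]
For $\rho=1$ and $\rho=2$, case (i) of Theorem \ref{thm:main} always holds.
For every $\rho>2$, case (ii) holds on a nonempty open set of pairs $(p,\Delta)$.
\end{corollary}

\medskip
For example, case (ii) holds for $\rho=4$, $p=1/33$ and $\Delta=0.195$.
On larger alphabets it also occurs for the expected number of queries.

\medskip
\begin{proposition}\label{prop:example}
For every $\rho>0$ there is a regular instance with $\sigma>0$ in which $\cX=\cY$ and $d$ is a metric.
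For $\rho=1$, five letters suffice.
\end{proposition}

\medskip
The corollary and the proposition are proved in Appendices \ref{app:coin} and \ref{app:example}.

\subsection{The Worst-Case Penalty}
We now drop regularity.
Let $\Gamma^*(m,S)$ be the supremum of $\Gamma_S$ over all instances with $\min\{|\cX|,|\cY|\}\le m$.

\medskip
\begin{theorem}\label{thm:worst}
There are $c,C,m_0>0$, depending only on $\rho$, such that for $m\ge m_0$,
\begin{align}
\left|\Gamma^*(m,S)-\rho\log\frac{\log m}{S}\right|\le C&\qquad\text{if }1\le S\le\log m,\label{eq:few}\\
c\left(\frac{\log m}{S}\right)^2\le\Gamma^*(m,S)\le C\left(\frac{\log m}{S}\right)^2&\qquad\text{if }\log m\le S\le m^{1/4}.\label{eq:many}
\end{align}
The upper bound in \eqref{eq:many} holds for all $S\ge\log m$.
\end{theorem}

\medskip
The proof is in Section \ref{sec:worst}.
The choice $S=1$ shows that i.i.d.\ strategies lose at most $\rho\log\log m+O(1)$ in the exponent, and that they can lose this much.
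The upper bound in \eqref{eq:many} shows that $O((\log m)/\sqrt\varepsilon)$ states reduce the loss to any $\varepsilon\in(0,1)$.

\section{Proofs}\label{sec:proof}
Throughout, $m\ge\min\{|\cX|,|\cY|\}$ and $b\eqtri\log m$.
Fix a set $\cY_0$ of at most $m$ letters which contains a zero-distortion reproduction of each $x$, and let $u$ be uniform on $\cY_0$.
Since $\ell_{\lambda,u}\le b$,
\begin{align}
\varphi(\lambda,u)\le0\le E_\rho\quad\text{for }\lambda\ge b/\Delta.\label{eq:last}
\end{align}

\subsection{Lemmas for Achievability}
An i.i.d.\ strategy $q$ has to keep $\varphi(\lambda,q)$ small at every slope.
We show that a machine can divide the slopes among its states.

\medskip
\begin{lemma}\label{lem:tilt}
Fix $\bx\in\cX^n$.
Let $(\lambda_j,W_j)$, $0\le j\le J$, be slopes and product distributions on $\cY^n$, with $\lambda_0=0$.
Suppose that each step from $j-1$ to $j$ either changes one factor of the product or raises the slope by at most $1/(nL)$.
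Let $\tilde W_j(\by)$ be the distribution proportional to $W_j(\by)\rme^{-\lambda_jd(\bx,\by)}$.
If $\tilde W_J(\cA_\Delta(\bx))\ge1/2$, then for some $j$,
\[
W_j(\cA_\Delta(\bx))\ge\frac{Z_{\lambda_j,W_j}(\bx)\,\rme^{\lambda_j(n\Delta-L)}}{12(n+1)}.
\]
\end{lemma}

\begin{IEEEproof}
Take the first $j$ with $\tilde W_j(\cA_\Delta(\bx))\ge1/2$.
The case $j=0$ is immediate.
Otherwise the distortion exceeds $n\Delta$ with probability above $1/2$ under $\tilde W_{j-1}$.
A change of one factor can be coupled so as to move the distortion by at most $L$, and a change of slope multiplies each probability by at least $1/\rme$.
So under $\tilde W_j$ the distortion exceeds $n\Delta-L$ with probability at least $1/6$.

Draw two independent sequences from $\tilde W_j$.
With probability at least $1/12$, the first has distortion above $n\Delta-L$ and the second has distortion at most $n\Delta$.
Turn the first into the second one coordinate at a time.
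On this event, one of the $n+1$ resulting sequences has distortion in $(n\Delta-L,n\Delta]$.
Each of them has law $\tilde W_j$, so this interval has $\tilde W_j$-probability at least $1/(12(n+1))$.
Undoing the tilt proves the claim.
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:ladder}
Let $0=a_0\le a_1\le\dots\le a_{S-1}<a_S=\infty$.
Suppose that $q_1,\dots,q_S$ satisfy $\varphi(\lambda,q_k)\le\Phi$ whenever $a_{k-1}\le\lambda\le a_k$, and that $q_S\ge\zeta>0$ on $\cY_0$.
Then for each $n$ some $S$-state machine satisfies
\[
V_n\le C(Sn)^{1+2\rho}\rme^{n\Phi},
\]
where $C$ depends only on $\rho,L,\Delta,\zeta$ and $a_{S-1}$.
Consequently $E_\rho+\Gamma_S\le\Phi$.
\end{lemma}

\begin{IEEEproof}
The machine starts in a uniformly chosen state.
In state $k$ it emits a letter from $q_k$, and if $k<S$ it moves to $k+1$ with probability $1/n$.
Its strategy dominates $(\rme Sn)^{-1}q_k^{i}\times q_{k+1}^{n-i}$ for all $k<S$ and $0\le i\le n$, and it dominates $S^{-1}q_S^n$.

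Put $\bar a=\max\{a_{S-1},(2/\Delta)\log(1/\zeta)\}$, and form a sequence as in Lemma \ref{lem:tilt}.
For $k=1,\dots,S-1$, raise the slope from $a_{k-1}$ to $a_k$ with the product $q_k^n$, and then replace the factors by $q_{k+1}$, from the last to the first.
Finally raise the slope to $\bar a$ with the product $q_S^n$.
This sequence has $O(Sn)$ terms and does not depend on $\bx$.
By \eqref{eq:concave}, the final tilted mean distortion is at most $n\Delta/2$.
Markov's inequality therefore shows that Lemma \ref{lem:tilt} applies to every $\bx$, and
\[
V_n\le\bigl(12\rme Sn(n+1)\rme^{\bar aL}\bigr)^\rho\sum_j\Ex\Bigl[\bigl(Z_{\lambda_j,W_j}(X^n)\rme^{n\lambda_j\Delta}\bigr)^{-\rho}\Bigr].
\]
Each expectation is a product of $n$ factors of the form $\rme^{\varphi(\lambda_j,q_k)}\le\rme^\Phi$.
The last claim follows from Proposition \ref{prop:restart} as $n\to\infty$.
\end{IEEEproof}

\medskip
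\begin{lemma}\label{lem:interval}
For an interval $I=[a,a+w]$ of slopes, $\Phi_I\eqtri\min_q\max_{\lambda\in I}\varphi(\lambda,q)$ satisfies
\begin{itemize}
\item[(a)] $\Phi_I\le E_\rho+\rho\Delta w$;
\item[(b)] $\Phi_I\le\max_{\lambda\in I}g(\lambda)+\rho^2L^2w^2/8$;
\item[(c)] $\Phi_I\le E_\rho+\rho^2w^2B/(4a)$ if $\Delta=1$ and $a>0$, where $B\eqtri2\log(\rme m/\min\{a,1\})$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (a), use the $q$ which is optimal at $a+w$, and recall that $\ell_{\lambda,q}$ is nondecreasing.

For the other parts, \eqref{eq:gibbs} and the minimax theorem give a random pair $(\Lambda,Q)$ with $\Lambda\in I$ such that $\Phi_I=\min_q\Ex[\Psi(\Lambda,Q,q)]$.
Given this pair, draw $X$ from $Q$, and let $\bar Q$ be the law of $X$.
Then $\Ex[D(Q\Vert P)]\ge D(\bar Q\Vert P)+I(\Lambda;X)$.
Take any $\tau\ge0$ and put $\lambda=\Ex[\Lambda]+\tau$.
Let $q$ minimize $\Ex_{\bar Q}[\ell_{\lambda,q}]$, and write $\ell=\ell_{\lambda,q}(X)$ and $\ell'=\ell'_{\lambda,q}(X)$.
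Concavity gives $\ell_{\Lambda,q}(X)\le\ell+(\Lambda-\lambda)\ell'$.
The variational formula for divergence and Hoeffding's lemma, applied for each value of $X$, give
\[
\rho\Ex[(\Lambda-\Ex[\Lambda])\ell']-I(\Lambda;X)\le\frac{\rho^2w^2}{8}\Ex[\ell'^2].
\]
Since $\Psi(\lambda,\bar Q,q)\le g(\lambda)$ by \eqref{eq:dual}, we obtain
\begin{align}
\Phi_I\le g(\lambda)+\rho\tau(\Delta-\Ex[\ell'])+\frac{\rho^2w^2}{8}\Ex[\ell'^2].\label{eq:interval}
\end{align}
The choice $\tau=0$ proves (b).

For (c), optimality of $q$ gives $\Ex[\rme^{\ell-\lambda d(X,y)}]\le1$ for every $y$.
Summing over $\cY_0$ yields $\Ex[\rme^\ell]\le m$.
By \eqref{eq:concave} and $\lambda\ge a$,
\[
\Ex[\ell'^2]\le\frac Ba\Ex[\ell']+\frac{\Ex[\ell^2\bm1\{\ell>B\}]}{a^2}
\le\frac Ba\Ex[\ell']+\frac{B^2\rme^{-B}m}{a^2}\le\frac Ba(\Ex[\ell']+1),
\]
where we used $B\ge2$ and $B\rme^{-B}\le\rme^{-B/2}\le a/m$.
With $\tau=\rho w^2B/(8a)$, the terms containing $\Ex[\ell']$ cancel in \eqref{eq:interval}, and (c) follows.
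\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}: Achievability}\label{sec:direct}
Since $z^{-\rho}$ is strictly convex, all minimizers of $\varphi(\lambda^*,\cdot)$ have the same function $Z_{\lambda^*,q}$.
By (R2) they are supported on $\cY^*$ and hence equal $q^*$.
The envelope theorem now shows that $g$ is differentiable at $\lambda^*$, with the same derivative as $\varphi(\cdot,q^*)$.
This and direct differentiation give
\begin{align}
\varphi(\lambda^*,q^*)=E_\rho,\qquad\varphi'(\lambda^*,q^*)=0,\qquad
\varphi''(\lambda^*,q^*)=\rho^2\Var_{Q^*}(\ell')+\rho\Ex_{Q^*}[\ell'']=\rho\sigma,\label{eq:taylor}
\end{align}
where $\ell'$ and $\ell''$ are evaluated at $(\lambda^*,q^*)$.

\emph{The case $\sigma<0$.}
Choose $w\in(0,\lambda^*)$ such that $\varphi(\lambda,q^*)\le E_\rho$ for $|\lambda-\lambda^*|\le w$.
By \eqref{eq:taylor}, $\Ex_{Q^*}[\ell']=\Delta$ and $\Ex_{Q^*}[\ell'']<0$.
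So there are $\eta>0$ and a neighborhood of $Q^*$ on which
\[
\Ex_Q[\ell'_{\lambda^*+w,q^*}]\le\Delta-\eta,\qquad\Ex_Q[\ell'_{\lambda^*-w,q^*}]\ge\Delta.
\]
For such $Q$, the supremum defining $R(Q,q^*|\Delta)$ is attained within $w$ of $\lambda^*$.
By \eqref{eq:gibbs}, the inequality
\begin{align}
\rho R(Q,q|\Delta)-D(Q\Vert P)\le E_\rho\label{eq:served}
\end{align}
then holds with $q=q^*$.

Next let $Q\ne Q^*$.
Then $\min_q\Psi(\lambda,Q,q)<E_\rho$ for every $\lambda$, by (R1) if $\lambda\ne\lambda^*$ and by \eqref{eq:gibbs} if $\lambda=\lambda^*$.
Thus $\rho R(Q|\Delta)-D(Q\Vert P)<E_\rho$, and \eqref{eq:served} holds strictly for some $q$ with full support.
For this $q$ the functions $\ell_{\lambda,q}$ are uniformly bounded, so \eqref{eq:served} persists near $Q$.
By compactness, finitely many of these neighborhoods cover the simplex.
Let $W$ be the uniform mixture of the corresponding products $q^n$.

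If $\bx$ has type $Q$, apply Lemma \ref{lem:tilt} with the corresponding product $q^n$ held fixed.
As the final slope take $\lambda^*+w$ in the first neighborhood, and a large constant in the others.
The hypothesis holds for large $n$, by Chebyshev's inequality in the first case and by \eqref{eq:concave} and Markov's inequality in the second.
Hence $W(\cA_\Delta(\bx))\ge cn^{-1}\rme^{-nR(Q,q|\Delta)}$ for a constant $c>0$.
There are polynomially many types, and type $Q$ has probability at most $\rme^{-nD(Q\Vert P)}$.
Now \eqref{eq:served} proves (i).

\emph{The case $\sigma>0$.}
By (R1) and compactness, $g(\lambda)\le E_\rho-c_1(\lambda-\lambda^*)^2$ on all of $[0,b/\Delta]$ for some $c_1>0$.
Choose $\kappa>0$ with $\rho^2L^2\kappa^2/8\le c_1$.
For small $w>0$, cut $[0,b/\Delta]$ at those points $\lambda^*\pm w(1+\kappa)^j$, $j\ge0$, which lie in it.
This produces $O(\log(1/w))$ intervals.
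Lemma \ref{lem:interval}(b) gives $\Phi_I\le E_\rho+\rho^2L^2w^2/2$ for the central interval, and $\Phi_I\le E_\rho$ for the others.
Use $u$ beyond $b/\Delta$, as \eqref{eq:last} permits.
For large $S$ we may take $w=\rme^{-\Omega(S)}$, and Lemma \ref{lem:ladder} gives
\[
V_n\le C(Sn)^{1+2\rho}\exp\{n(E_\rho+C\rme^{-cS})\}.
\]
This proves the upper bound on $\Gamma_S$, after enlarging $C$ to cover small $S$.
It also shows that $O(\log n)$ states suffice.
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:main}: Converse}\label{sec:conv}
Assume $\sigma>0$.
Constants in this subsection depend only on the instance and on $\rho$; in particular, they do not depend on the machine.
For $\delta\ge0$, put
\begin{align*}
Q_\delta&\eqtri Q_{\lambda^*+\delta,q^*},&
K_\delta(x,y)&\eqtri\frac{\rme^{-(\lambda^*+\delta)d(x,y)}}{Z_{\lambda^*+\delta,q^*}(x)},\\
c_\delta(y)&\eqtri\sum_xQ_\delta(x)K_\delta(x,y),&
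B_\delta(x|y)&\eqtri\frac{Q_\delta(x)K_\delta(x,y)}{c_\delta(y)}.
\end{align*}
All these quantities are positive and smooth in $\delta$, and
\begin{align}
\sum_yq^*(y)c_\delta(y)=1,\qquad q^*B_0=Q^*.\label{eq:norm}
\end{align}
Call the letters of $\cY^*$ \emph{active}.
By (R2), $c_0=1$ on active letters, $c_0<1$ on the others, and the distributions $B_0(\cdot|y)$ of the active letters are linearly independent.

Consider the memoryless channel which acts as $B_0$ on active letters and maps all other letters to a new symbol $\bot$.
Let $U_\pi^k$ be its output law when the input has law $W_\pi^k$.
Note that $U_\pi^k$ is linear in $\pi$, and that the input $(q^*)^k$ would produce $(Q^*)^k$.
The next lemma says that a good machine can be started so that it imitates $q^*$ at times much smaller than $\delta^{-2}$, but visibly departs from it at time $\delta^{-2}$.

\medskip
\begin{lemma}\label{lem:scale}
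There are $c_2,C_2,\delta_0>0$ with the following property.
If $0<\delta\le\delta_0$ and a finite-state machine has exponent at most $E_\rho+\rho\sigma\delta^2/8$, then some distribution $\pi$ on its states satisfies
\begin{align}
\|U_\pi^k-(Q^*)^k\|&\le C_2\delta\sqrt k\quad\text{for all }k\ge1,\label{eq:close}\\
\|U_\pi^k-(Q^*)^k\|&\ge c_2\quad\text{for }k=\lceil\delta^{-2}\rceil.\label{eq:far}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: construction of $\pi$.}
Let $\cL_n(\bx)\eqtri\sum_{\by}W^n(\by)\prod_tK_\delta(x_t,y_t)$.
Applying \eqref{eq:converse} with $Q_\delta$ and $\lambda^*+\delta$, and using \eqref{eq:gibbs}, we have
\[
\log V_n(W^n)\ge n\varphi(\lambda^*+\delta,q^*)-\rho\Ex_{Q_\delta^n}[\log\cL_n].
\]
By \eqref{eq:taylor}, $\varphi(\lambda^*+\delta,q^*)\ge E_\rho+\rho\sigma\delta^2/4$ for small $\delta$.
Hence
\begin{align}
\liminf_{n\to\infty}\frac1n\Ex_{Q_\delta^n}[\log\cL_n]\ge\sigma\delta^2/8.\label{eq:gain}
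\end{align}
Define a joint law of states, query letters and source letters by
\[
\mu_n(s_0^n,\by,\bx)\eqtri\frac{Q_\delta^n(\bx)}{\cL_n(\bx)}\,\pi_0(s_0)\prod_{t=1}^nM(y_t,s_t|s_{t-1})K_\delta(x_t,y_t).
\]
Its $\bx$-marginal is $Q_\delta^n$.
Compare it with the reference law $\pi_0(s_0)\prod_tM(y_t,s_t|s_{t-1})B_\delta(x_t|y_t)$.
The divergence of $\mu_n$ from the reference is
\[
\sum_{t=1}^n\Ex[\log c_\delta(Y_t)]-\Ex[\log\cL_n(X^n)].
\]
By the chain rule this is at least $\sum_tD_t$, where $D_t\ge0$ is the conditional divergence of step $t$ given the past.
The reference depends on the past only through the current state.
So, by convexity, the conditional divergence of steps $\tau+1,\dots,\tau+k$, given only the state at time $\tau$, is at most $D_{\tau+1}+\dots+D_{\tau+k}$.

Average these window laws over $\tau\in\{0,\dots,n-k\}$, and let $n\to\infty$ along a subsequence on which the averages converge for every $k$.
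The limits form a stationary process $\mu$, under which $X_1,X_2,\dots$ are i.i.d.\ with law $Q_\delta$.
Let $\pi$ be its state marginal and $\nu$ the law of $Y_1$.
Convexity, lower semicontinuity and data processing for divergence, together with \eqref{eq:gain}, give for every $k$
\begin{align}
D(\mu_{Y^kX^k}\Vert W_\pi^k\times B_\delta^k)\le k\eta,\qquad\eta\eqtri\Ex_\nu[\log c_\delta]-\sigma\delta^2/8.\label{eq:window}
\end{align}

\emph{Step 2: proof of \eqref{eq:close}.}
Let $\iota\eqtri\nu(\cY\setminus\cY^*)$.
For small $\delta$ we have $\log c_\delta\le-c$ on inactive letters, with a constant $c>0$.
Since $\eta\ge0$, it follows that $\iota<1$.
Let $\nu'$ be $\nu$ conditioned on $\cY^*$.
From $\log z\le z-1$ and \eqref{eq:norm},
\[
\eta+c\iota\le(1-\iota)\sum_{y\in\cY^*}(\nu'(y)-q^*(y))(c_\delta(y)-1)\le C\delta\|\nu'-q^*\|.
\]
Pinsker's inequality and \eqref{eq:window} with $k=1$ give $\|Q_\delta-\nu B_\delta\|\le\sqrt{2\eta}$.
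By linear independence,
\[
\|\nu'-q^*\|\le C\|\nu'B_0-Q^*\|\le C'(\sqrt\eta+\delta+\iota).
\]
Combining the last two displays, for small $\delta$ we get
\begin{align}
\eta=O(\delta^2),\qquad\iota=O(\delta^2),\qquad\|\nu'-q^*\|=O(\delta).\label{eq:orders}
\end{align}

To prove \eqref{eq:close} we may assume $k\delta^2\le1$.
By Pinsker's inequality, the two laws in \eqref{eq:window} are $O(\delta\sqrt k)$ apart.
Under $\mu$ an inactive letter occurs with probability at most $k\iota$, so under $W_\pi^k$ one occurs with probability $O(\delta\sqrt k)$.
Replacing $B_\delta^k$ by $B_0^k$, or $Q_\delta^k$ by $(Q^*)^k$, costs $O(\delta\sqrt k)$, since the divergences per letter are $O(\delta^2)$.
The triangle inequality gives \eqref{eq:close}.

\emph{Step 3: the type of the query.}
From now on $k=\lceil\delta^{-2}\rceil$.
Since $H(X^k|Y^k)\le kH(X_1|Y_1)$ under $\mu$, the chain rule and \eqref{eq:window} give
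\[
\frac1kD(\mu_{Y^k}\Vert W_\pi^k)+\frac{\sigma\delta^2}8\le\sum_y\nu(y)\bigl[\log c_\delta(y)-D(\mu_{X_1|Y_1=y}\Vert B_\delta(\cdot|y))\bigr].
\]
Inactive letters contribute nonpositive terms.
Active letters contribute $(1-\iota)[D(\nu'\Vert q^*)-D(\mu'\Vert\mu'')]$, where $\mu'$ is the law of $(X_1,Y_1)$ given that $Y_1$ is active, and $\mu''(x,y)=q^*(y)c_\delta(y)B_\delta(x|y)$.
By \eqref{eq:norm}, $\mu''$ is a probability distribution.
Therefore
\begin{align}
D(\mu_{Y^k}\Vert W_\pi^k)\le kD(\nu'\Vert q^*)-\sigma/8.\label{eq:cheap}
\end{align}
Thus the machine can shift the type of its output more cheaply than $(q^*)^k$ can.

Write $P_{Y^k}$ and $P_{X^k}$ for the types, and let $T\eqtri\sqrt k(P_{Y^k}-q^*)\in\Real^{\cY}$.
We claim that
\begin{align}
\Ex_\mu[\|T\|^2]=O(1).\label{eq:second}
\end{align}
Put $T'=\sqrt k(P_{X^k}-P_{Y^k}B_\delta)$.
Under $W_\pi^k\times B_\delta^k$, Hoeffding's inequality conditional on $Y^k$ gives $\Ex[\exp(c\|T'\|^2)]=O(1)$ for some $c>0$.
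The variational formula for divergence, \eqref{eq:window} and \eqref{eq:orders} then give $\Ex_\mu[\|T'\|^2]=O(1)$.
Also $\sqrt k(P_{X^k}-Q_\delta)$ has bounded second moment under $\mu$.
Since $\delta\sqrt k=O(1)$, so does $\sqrt k(P_{Y^k}B_0-Q^*)$.
The number $N$ of inactive letters satisfies $\Ex_\mu[N^2/k]\le\Ex_\mu[N]=k\iota=O(1)$.
Linear independence of the active rows of $B_0$ now proves \eqref{eq:second}.

\emph{Step 4: proof of \eqref{eq:far}.}
Suppose that no $c_2$ and $\delta_0$ work.
Then there is a sequence of machines and values $\delta\to0$, satisfying the hypothesis, along which $\|U_\pi^k-(Q^*)^k\|\to0$.
In particular, $W_\pi^k$ emits only active letters with probability tending to one.

Fix $\xi\in\Real^{\cY}$ and put $\bar\xi=\xi-\Ex_{q^*}[\xi]$.
By (R2), the map $f\mapsto(\sum_xB_0(x|y)f(x))_{y\in\cY^*}$ has a real linear right inverse $A$.
Define $f=1+A(\rme^{\rmi\bar\xi/\sqrt k}-1)$ on $\cX$, and put $f(\bot)=0$.
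On $\cX$ we have $f=1+\rmi A\bar\xi/\sqrt k+O(1/k)$, so $|f|\le1+O(1/k)$.
Thus $\prod_{t\le k}f(x_t)$ is bounded uniformly in $k$.
Its mean under $U_\pi^k$ is $\Ex_{W_\pi^k}[\rme^{\rmi\xi\cdot T}\bm1\{N=0\}]$, and its mean under $(Q^*)^k$ is $\Ex_{(q^*)^k}[\rme^{\rmi\xi\cdot T}]$.
The difference of the two means tends to zero.
By the central limit theorem and L\'evy's continuity theorem, the law of $T$ under $W_\pi^k$ converges to the centered Gaussian law $\gamma$ with $\Var_\gamma(\xi\cdot T)=\Var_{q^*}(\xi)$.

By \eqref{eq:second}, along a subsequence the law of $T$ under $\mu$ converges to some $\gamma'$, and its mean converges to the mean $v$ of $\gamma'$.
By \eqref{eq:orders}, $v=\lim\sqrt k(\nu'-q^*)$.
So $v$ is supported on $\cY^*$, its entries sum to zero, and $kD(\nu'\Vert q^*)\to\chi/2$, where $\chi\eqtri\sum_{y\in\cY^*}v(y)^2/q^*(y)$.
Data processing and joint lower semicontinuity turn \eqref{eq:cheap} into
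\[
D(\gamma'\Vert\gamma)\le\chi/2-\sigma/8.
\]
On the other hand, the variational formula with $\xi=v/q^*$ on $\cY^*$, and $\xi=0$ elsewhere, gives
\[
D(\gamma'\Vert\gamma)\ge\xi\cdot v-\tfrac12\Var_{q^*}(\xi)=\chi/2.
\]
This contradiction proves \eqref{eq:far}.
\end{IEEEproof}

\medskip
We now count scales.
Assume $\delta_0\le1$, and let $\theta\in(0,1)$ be a constant to be chosen.
For $0\le j\le S$, put $\delta_j=\delta_0\theta^{2j}$ and $k_j=\lceil\delta_j^{-2}\rceil$.
Suppose that an $S$-state machine has exponent at most $E_\rho+\rho\sigma\delta_S^2/8$.
Lemma \ref{lem:scale} then applies at every $\delta_j$ and provides a distribution $\pi_j$.
Let $f_i$ be the sign of $U_{\pi_i}^{k_i}-(Q^*)^{k_i}$, and define the $(S+1)\times(S+1)$ matrix
\[
G_{ij}\eqtri\bigl\langle f_i,\,U_{\pi_j}^{k_i}-(Q^*)^{k_i}\bigr\rangle
=\sum_{s=1}^S\bigl\langle f_i,\,U_s^{k_i}-(Q^*)^{k_i}\bigr\rangle\,\pi_j(s),
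\]
where $U_s^k$ corresponds to starting in state $s$.
The second expression shows that $G$ has rank at most $S$.

However, $G_{ii}\ge c_2$ by \eqref{eq:far}, and $|G_{ij}|\le2C_2\theta^{2(j-i)}$ for $j>i$ by \eqref{eq:close}.
Trivially $|G_{ij}|\le2$ for $j<i$.
Hence the similar matrix $(\theta^{i-j}G_{ij})$ has off-diagonal entries of modulus at most $2(C_2+1)\theta^{|i-j|}$.
Choose $\theta$ so that $4(C_2+1)\theta/(1-\theta)<c_2$.
Then this matrix is strictly diagonally dominant, and so it has rank $S+1$.
The contradiction shows that
\[
\Gamma_S\ge\rho\sigma\delta_0^2\theta^{4S}/8.
\]
Finally, by Proposition \ref{prop:restart}, $V_n\le n^{O(1)}\rme^{nE_\rho}$ forces $\Gamma_S=O((\log n)/n)$, and hence $S=\Omega(\log n)$.
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:worst}}\label{sec:worst}
Here constants depend only on $\rho$, and $m$ is large.
By rescaling $d$ we may take $\Delta=1$.

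\emph{Upper bounds.}
Cut $[0,b]$ into $\lceil b\rceil$ intervals of length at most one.
Assign a distribution to each by Lemma \ref{lem:interval}(a), and assign $u$ to $[b,\infty)$.
Collect these $\lceil b\rceil+1$ distributions into at most $S$ consecutive groups of size at most $r=\lceil(\lceil b\rceil+1)/S\rceil$.
Replacing each by the average of its group raises $\varphi$ by at most $\rho\log r$.
Lemma \ref{lem:ladder} gives $\Gamma_S\le\rho+\rho\log r$, which is the upper bound in \eqref{eq:few}.

For $S\ge b$, put $S'=S-1$ and $a_k=b(k/S')^3$ for $0\le k\le S'$, and again use $u$ beyond $b$.
On $[0,a_1]$, Lemma \ref{lem:interval}(a) gives a loss of at most $\rho b/S'^3$.
For $1\le k<S'$, the interval $[a_k,a_{k+1}]$ has length at most $7bk^2/S'^3$.
By Lemma \ref{lem:interval}(c), its loss is at most
\[
\frac{49\rho^2}{2}\cdot\frac{b}{S'^2}\cdot\frac k{S'}\left(1+b+3\log\frac{S'}k\right)=O(b^2/S^2).
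\]
Lemma \ref{lem:ladder} gives the upper bound in \eqref{eq:many}.

\emph{An instance with many dominant slopes.}
Let $\beta=\rho/(1+\rho)$, let $k\ge1$ be an integer to be chosen, and put $h=k^{-1/2}$.
The \emph{nodes} are the points $\lambda_j=b/4+jh$, $0\le j<J$, which lie in $[b/4,b/3]$.
Thus $b\sqrt k/12\le J\le b\sqrt k/12+1$.
Let $\Xi$ be an integer-valued variable with $\Pr\{\Xi=i\}$ proportional to $\rme^{-\beta h|i|}$.
For a node $\theta$, clip $\theta+h\Xi$ to $[\lambda_0,\lambda_{J-1}]$.
The result equals $\lambda_j$ with probability
\[
w_j(\theta)\eqtri\omega_j\rme^{-\beta|\theta-\lambda_j|},
\]
where $\omega_j>0$ does not depend on $\theta$; at the two ends this follows by summing a geometric tail.
Extend this formula to all $\lambda\ge0$.
The sum $\sum_jw_j(\lambda)$ equals one at the nodes, is convex between adjacent nodes, and decays outside their range.
So it never exceeds one.

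Put $N_j=\lceil\rme^{2\lambda_j}\rceil$, and let
\[
\cX=\{(j,i):0\le j<J,\ 1\le i\le N_j\},\qquad\cY=\cX\cup\{(j,0):0\le j<J\}.
\]
We call $j$ the \emph{label} of a letter.
Set $d(x,x)=0$ and $d((j,i),(j,0))=2$.
All other distortions equal $L$, chosen so large that $\tau\eqtri m^{2/3}\rme^{-bL/4}$ satisfies $J\tau\le m^{-1/2}$.
The source gives label $j$ the probability $p_j=\kappa\omega_j^{1+\rho}\rme^{-\rho\lambda_j}$, where $\kappa$ normalizes, and it is uniform within each label.
With $z_j(\lambda)\eqtri\rme^{-2\min\{\lambda,\lambda_j\}}$, we have
\begin{align}
p_jz_j(\lambda)^{-\rho}\rme^{-\rho\lambda}=\kappa w_j(\lambda)^{1+\rho}.\label{eq:flat}
\end{align}

For any $\lambda$, let $q$ put mass $w_j(\lambda)$ on $(j,0)$ if $\lambda\le\lambda_j$, and spread this mass over the other letters of label $j$ otherwise.
Place the remaining mass arbitrarily.
Then $Z_{\lambda,q}(j,i)\ge w_j(\lambda)z_j(\lambda)/(1+m^{-1/2})$.
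By \eqref{eq:dual} and \eqref{eq:flat},
\begin{align}
E_\rho\le\log\kappa+\rho m^{-1/2}.\label{eq:Eup}
\end{align}

\emph{Lower bounds.}
Fix an $S$-state machine and a node $\theta$.
Let $Q(j,i)=w_j(\theta)/N_j$ and $F=-\sum_jw_j(\theta)\log(w_j(\theta)z_j(\theta))$.
By \eqref{eq:flat}, $D(Q\Vert P)=\rho F-\rho\theta-\log\kappa$.
If $y$ has label $j'$, then
\[
\frac1{N_j}\sum_i\rme^{-\theta d((j,i),y)}\le z_j(\theta)(\bm1\{j=j'\}+\tau).
\]
Pass the labels emitted by the machine through the channel $(\bm1\{j=j'\}+\tau)/(1+J\tau)$.
This gives an $S$-state machine $\hat W$ on labels, which does not depend on $\theta$.
Jensen's inequality, conditional on the labels of $X^n$, yields
\[
\Ex_{Q^n}[-\log Z_{\theta,W^n}]\ge nF+D(w(\theta)^n\Vert\hat W^n)-nJ\tau.
\]
Substituting in \eqref{eq:converse} and using \eqref{eq:Eup}, we get
\begin{align}
\frac1n\log V_n(W^n)\ge E_\rho+\frac\rho nD(w(\theta)^n\Vert\hat W^n)-2\rho m^{-1/2}.\label{eq:redundancy}
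\end{align}

Let $\bar W=S^{-1}\sum_s\hat W_s^k$.
Given any past, the law of the next $k$ labels is at most $S\bar W$.
So, when $k$ divides $n$,
\begin{align}
\frac1nD(w(\theta)^n\Vert\hat W^n)\ge\frac1k\left[D(w(\theta)^k\Vert\bar W)-\log S\right].\label{eq:block}
\end{align}
Let $\Theta$ be a uniform node, and let $\bm j$ consist of $k$ labels drawn independently from $w(\Theta)$.
Then $\max_\theta D(w(\theta)^k\Vert\bar W)\ge I(\Theta;\bm j)$.
We claim that
\begin{align}
I(\Theta;\bm j)\ge\log J-C_0.\label{eq:mi}
\end{align}
Let $\psi(\theta)=\sum_jw_j(\theta)\lambda_j$.
For adjacent nodes and large $m$,
\[
\psi(\theta+h)-\psi(\theta)=h\Pr\{\lambda_0\le\theta+h\Xi<\lambda_{J-1}\}\ge h/4.
\]
Let $\Upsilon$ be $\psi(\Theta)$ plus an independent variable uniform on $[0,h/4]$.
Its differential entropy is $\log(Jh/4)$.
Clipping does not increase variance, and $\Var(h\Xi)\le2/\beta^2$.
So the average of the $k$ observed values $\lambda_j$ estimates $\Upsilon$ with mean square error at most $(2/\beta^2+1)h^2$.
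The Gaussian bound on the conditional differential entropy of $\Upsilon$, with $I(\Theta;\bm j)\ge I(\Upsilon;\bm j)$, proves \eqref{eq:mi}.

By \eqref{eq:redundancy}--\eqref{eq:mi},
\[
\Gamma_S\ge\frac\rho k\left(\log\frac{b\sqrt k}{12S}-C_0\right)-2\rho m^{-1/2}.
\]
For $S\le b$, the choice $k=1$ gives the lower bound in \eqref{eq:few}.
For $b\le S\le m^{1/4}$, take $k=\lceil(12\rme^{C_0+1}S/b)^2\rceil$.
Then $\Gamma_S\ge\rho/k-2\rho/S^2\ge cb^2/S^2$ for large $m$.
In both cases $J=O(m^{1/4})$, so $|\cY|\le J(m^{2/3}+2)\le m$ for large $m$.
\hfill\IEEEQED

\section{Concluding Remarks}\label{sec:conclude}
A distortion criterion can force an asynchronous guesser to use unbounded memory against a known memoryless source.
The amount is small: for regular instances with $\sigma>0$, a memory of $\log_2\log n+O(1)$ bits is necessary and sufficient for a polynomial overhead.

The following cases are not settled here.
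\begin{itemize}
\item Theorem \ref{thm:main} says nothing about $\sigma=0$, and it does not identify the constant in $\rme^{-\Theta(S)}$.
\item For instances which are not regular, we have only the upper bounds of Theorem \ref{thm:worst}.
\item The lower bound in \eqref{eq:many} is proved only for $S\le m^{1/4}$. The worst-case order for fixed $m$ and $S\to\infty$ remains open.
\end{itemize}

\appendices
\section{Proof of Proposition \ref{prop:restart}}\label{app:restart}
Fix the machine, $n$, and $\eta\in(0,1)$.
Modify the machine in two ways, neither of which adds states.
After each step, redraw the state from $\pi_0$ with probability $1/n$.
Also, replace each emitted letter by a uniform letter with probability $\eta$.
In a block of $n$ steps, the probability of no replacement and exactly one redraw, at the end of the block, is at least $(1-\eta)^n/(\rme n)$.

Consider length $jn+r$ with $0\le r<n$.
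A query succeeds if it succeeds on each of the $j$ blocks and reproduces the last $r$ letters with zero distortion.
Given any past, the latter event has probability at least $(\eta/|\cY|)^n$.
The source blocks are independent, so the modified machine satisfies
\[
V_{jn+r}\le(|\cY|/\eta)^{\rho n}\left[(\rme n)^\rho(1-\eta)^{-\rho n}V_n(W^n)\right]^j.
\]
Its exponent is at least $E_\rho+\Gamma_S$.
Let $j\to\infty$ and then $\eta\to0$.
\hfill\IEEEQED

\section{Proof of Corollary \ref{cor:coin}}\label{app:coin}
Here $R(Q|\Delta)=\max\{H(Q)-H_{\rm b}(\Delta),0\}$.
With $Q^*$ the Bernoulli$(t)$ law,
\[
\rho H(Q)-D(Q\Vert P)=\rho H_\alpha(P)-(1+\rho)D(Q\Vert Q^*).
\]
So $Q^*$ is the only maximizer in the definition of $E_\rho$.
Also $H_\alpha(P)\le H_{\rm b}(t)$, whence $\Delta<t$.
By \eqref{eq:dual}, any maximizer of $g$ is the magnitude of the slope of $R(Q^*|\cdot)$ at $\Delta$, namely $\lambda^*=\log((1-\Delta)/\Delta)$.
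The function $Z_{\lambda,q}/(1+\rme^{-\lambda})$ is the output law of a binary symmetric channel with input $q$.
For $\lambda$ near $\lambda^*$, it equals the unconstrained optimum $Q^*$ for some $q$ with full support.
Thus, near $\lambda^*$,
\[
g(\lambda)=\rho[H_\alpha(P)-\log(1+\rme^{-\lambda})-\lambda\Delta],
\]
and (R1) and (R2) follow.

The variable $d(X,Y)=X\oplus Y$ is Bernoulli$(\Delta)$ and independent of $Y$.
Its covariance with $X$ is $\Delta(1-\Delta)(1-2t)/(1-2\Delta)$.
As $X$ is binary, $\Var(\Ex[d(X,Y)|X])$ is the squared covariance divided by $t(1-t)$.
Hence
\[
\sigma=\Delta(1-\Delta)\left[(1+\rho)s(t)/s(\Delta)-1\right].
\]

If $p=1/2$, then $\sigma<0$, so assume $p<1/2$.
Put $r=1+\rho$ and $1-2t=\tanh\theta$.
Let $\Delta_0<1/2$ solve $s(\Delta_0)=rs(t)$, so that $\sigma$ has the sign of $\Delta-\Delta_0$.
With $z=(1-2\Delta_0)^2=r\sinh^2\theta/(1+r\sinh^2\theta)$,
\begin{align*}
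\log2-H_{\rm b}(\Delta_0)=\sum_{j\ge1}\frac{z^j}{2j(2j-1)},\qquad
\log2-H_\alpha(P)=\frac{\log\cosh r\theta-r\log\cosh\theta}{r-1}.
\end{align*}
Expansion at $\theta=0$ gives
\[
H_\alpha(P)-H_{\rm b}(\Delta_0)=\frac{r(r-1)(r-3)}{12}\theta^4+O(\theta^6).
\]
For $\rho>2$ this is positive when $\theta$ is small.
Every $\Delta$ slightly above $\Delta_0$ then has $E_\rho>0$ and $\sigma>0$, and both conditions are open.

For $\rho=1$ and $\rho=2$, the quantity $\log2-H_\alpha(P)$ equals $-\log(1-z/2)$ and $\frac12\log\frac{3+z}{3-2z}$, respectively.
So $H_{\rm b}(\Delta_0)-H_\alpha(P)=\sum_je_jz^j/(2j)$, where
\[
e_j=2^{1-j}-\frac1{2j-1}\quad(\rho=1),\qquad
e_j=\left(\frac23\right)^j-\left(-\frac13\right)^j-\frac1{2j-1}\quad(\rho=2).
\]
We have $e_j\ge0$ for $j\le j_0$ and $e_j<0$ for $j>j_0$, with $j_0=3$ and $j_0=5$, respectively.
The series vanishes at $z=1$.
For $0<z<1$ it therefore equals $\sum_je_j(z^j-z^{j_0})/(2j)>0$.
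Thus $E_\rho>0$ forces $\Delta<\Delta_0$, that is, $\sigma<0$.
\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:example}}\label{app:example}
Take an integer $N>2+1/\rho$, and let $\cX=\cY=\{0,1,\dots,N\}$.
Distinct nonzero letters are at distance one, and $0$ is at distance $L\ge1$ from each of them.
Let $P(0)=1-p$ and $P(i)=p/N$ for $i\ge1$.
Put $\beta=\rho/(1+\rho)$ and $v=1/(1+(N-1)\rme^{-\lambda})$.

First delete the entries $\rme^{-\lambda L}$ from the matrix $(\rme^{-\lambda d(x,y)})$.
By symmetry and convexity, an optimal $q$ is uniform on the nonzero letters.
Optimizing their total mass gives, in place of $g$,
\[
g_\infty(\lambda)=(1+\rho)\log\left[(1-p)^\alpha+p^\alpha(Nv)^\beta\right]-\rho\lambda\Delta.
\]
Let $a=a(\lambda)$ be the share of the second term in the bracket.
It is the mass of the nonzero letters under both the optimal $q$ and $Q_{\lambda,q}$.
Given a nonzero source letter, the tilted distortion is Bernoulli$(1-v)$.
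From $v'=v(1-v)$ and $a'=\beta a(1-a)(1-v)$, we find
\begin{align*}
g_\infty'&=\rho[a(1-v)-\Delta],\\
g_\infty''&=\rho av(1-v)(\beta\vartheta-1),\qquad\vartheta\eqtri(1-a)(1-v)/v.
\end{align*}
The expression defining $\sigma$, evaluated at slope $\lambda$, is $av(1-v)(\rho\vartheta-1)$.

The function $\vartheta$ is strictly decreasing, and $\vartheta(0)=(1-a(0))(N-1)$.
Choose $p$ so that $\vartheta(0)=1/\beta=1+1/\rho$.
Then $g_\infty''<0$ for $\lambda>0$.
Choose $\lambda_1>0$ with $\vartheta(\lambda_1)>1/\rho$, and let $\Delta$ be the value of $a(1-v)$ at $\lambda_1$.
Then $\lambda_1$ is the unique maximizer of $g_\infty$, and $\sigma>0$ there.

Now restore the entries $\rme^{-\lambda L}$.
This can only lower $\varphi$, so $g\le g_\infty$ everywhere.
Near $\lambda_1$, these entries and their derivatives tend to zero uniformly as $L\to\infty$.
The limiting matrix is invertible and the limiting optimal $q$ has full support, so $\Ex_P[Z_{\lambda,q}^{-\rho}]$ has a nondegenerate interior minimum in $q$.
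By the implicit function theorem, the optimal $q$ converges, and $g\to g_\infty$ with two derivatives near $\lambda_1$.
Hence, for large finite $L$, the instance is regular and $\sigma>0$.
For $\rho=1$ we may take $N=4$.
\hfill\IEEEQED

\end{document}
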